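# Hamilton–Jacobi equations for controlled gradient flows: convex energies without a flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cylindrical Hamiltonians of Conforti, Kraaij and Tonon are derived from the evolution variational inequality (EVI), but their final form involves only a metric and an energy. We ask what remains of them when no EVI flow exists. We use test functions made of one squared distance, on an arbitrary metric space, for an energy with sublinear negative part. We prove that the Hamilton–Jacobi equation is solvable for all discount factors and all bounded uniformly continuous data if and only if the energy is $\kappa$-convex along approximate geodesics. The solution is then unique. If such a convex energy is bounded below, EVI has a unique solution at the level of functions. This defines a semigroup with $\mathrm{Lip}(T_th)\le e^{-\kappa t}\mathrm{Lip}(h)$, even on normed spaces where the gradient flow does not contract, and the semigroup is the limiting value of an explicit two-player game. If moreover the sublevel sets are complete, an EVI flow of points exists exactly when the semigroup is linear.

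## 1 Introduction

In [CKT21, CKT23], Conforti, Kraaij and Tonon study on a metric space $(E,d)$ the equation

$$f-\lambda Hf=h,\qquad Hf=-\langle \operatorname{grad} f,\operatorname{grad}\mathcal E\rangle+\tfrac12\|\operatorname{grad} f\|^2, \tag{1.1}$$

which formally describes the optimal steering of the gradient flow of an energy $\mathcal E$. They assume throughout that this flow exists in the EVI sense. In [CKT21] the flow enters the test functions, through Tataru's distance. In [CKT23] these are replaced by functions of finitely many squared distances. As a side effect, the flow disappears from the definition of a solution, and only $d$, $\mathcal E$ and a constant $\kappa$ remain. This raises the question that we answer here.

*If no gradient flow is assumed, when can the equation be solved, and which dynamics does it describe?*

**Hamilton–Jacobi equations in metric spaces.** Hamiltonians that depend on the slope of the unknown are treated in [AF14, GS15]. For singular drifts, [CKT21] develops ideas of [Ta92, FK06]. Existence for the cylindrical Hamiltonians is proved in [CKTT24], on the Wasserstein space over $\mathbb R^d$, by means of a control problem. These results on drifts use the flow. Test functions with a single squared distance appear in [CKT23, Sections 2.1 and 2.3], but are set aside there because they could not be related to Tataru's distance.

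**Convexity and contraction.** On a geodesic space, an EVI flow forces the energy to be geodesically convex [DS08, MS20]. The converse is false. Answering a question from [AGS08], Ohta and Sturm [OS12] showed that gradient flows of convex functions on normed spaces need not contract; see also [Oh23]. An EVI flow also forces Jensen's inequality at barycenters [HLZ24], which detects Hilbertian geometry [HL26]. Recent constructions of EVI solutions accordingly rest on hypotheses beyond geodesic convexity [CHS26, Sp26].

Two earlier results point in our direction. The nonlinear Finsler heat flow satisfies Lipschitz estimates although Wasserstein contraction fails [OS14]. And for the relative entropy, EVI amounts to strong displacement convexity together with linearity of the heat flow [AGS14].

**Contribution of this work and perspectives.** We prove three results.

1. If $\mathcal E$ has sublinear negative part, the one-distance version of (1.1) is well posed exactly when $\mathcal E$ is approximately $\kappa$-convex (Theorem 3.7). No flow, compactness, completeness or semicontinuity is needed.
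2. If such a convex energy is bounded below, it generates a unique semigroup on functions satisfying a dual form of EVI (Theorem 3.8). The semigroup has the Lipschitz estimate that contraction of a flow would give. Thus convexity does produce contraction, provided one evolves functions instead of points.
3. If in addition the sublevel sets are complete, an EVI flow exists if and only if this semigroup is linear (Theorem 3.9). This is a counterpart, for general energies, of the principle of [AGS14].

The restrictions in the first result are needed. With two distances existence can fail, and with a linear lower bound on the energy uniqueness can fail.

We use Perron's method [Is87] and an exponential formula in the style of [CL71]. Approximating a level-set equation by a deterministic game is an idea we take from [KS06], although our game is different. We do not treat the semigroup for energies that are unbounded below.

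**Organization.** Section 2 explains the ideas informally. Section 3 contains the definitions and main results. Section 4 prepares the proofs, which are given in Section 5. Examples are collected in Appendix A.

## 2 Introduction to the technical aspects of the paper

Nothing in this section is used in the proofs.

### 2.1 Two readings of the drift

On a smooth normed space, the scalar product in (1.1) can mean either $Df(\nabla\mathcal E)$ or $D\mathcal E(\nabla f)$. The first is the derivative of $f$ along the gradient of $\mathcal E$. The second is nonlinear in $f$, and is the type of drift found in weighted Finsler Laplacians [OS14].

For $f=\frac a2d^2(\cdot,\rho)$, the bound of [CKT23] on the drift at $\pi$ is

$$a\big[\mathcal E(\rho)-\mathcal E(\pi)-\tfrac\kappa2d^2(\pi,\rho)\big].$$

For the first reading, this bound is EVI. For the second it is just $\kappa$-convexity, because $\nabla f(\pi)=a(\pi-\rho)$. Passing from one squared distance to several uses linearity in $f$. So we expect the one-distance equation to survive without a flow, and to select the second reading.

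### 2.2 Alternating the centres

Contraction of EVI flows is proved by using each of two curves as the test point for the other. We do the same with a subsolution $u$ and a supersolution $v$. Testing $u$ with centre $\mu_{n-1}$ produces a point $\pi_n$, and testing $v$ with centre $\pi_n$ produces $\mu_n$. These points need not converge. However, the energy terms add up to $\mathcal E(\mu_{n-1})-\mathcal E(\mu_n)$, which telescopes. Averaging over $n$ takes the place of the variational principle and of Tataru's distance.

### 2.3 EVI as a game

Each test point $\rho$ singles out the positions that EVI allows after time $\tau$. A flow must choose a position allowed by all $\rho$ at once. Convexity guarantees that any *two* of these sets meet. This suffices for a game in which one player names $\rho$ and the other then moves.

## 3 Convex energies and main results

### 3.1 Set-up

Let $(E,d)$ be a nonempty metric space, $\mathcal E:E\to\mathbb R$, $\kappa\in\mathbb R$ and $\hat\kappa=\kappa\wedge0$. We do not assume that $E$ is complete, so an energy taking the value $+\infty$ is covered by restricting to its domain. We write $BUC(E)$ for the bounded uniformly continuous functions.

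**Assumption 3.1 (Sublinear negative part).** For some $o\in E$ and every $\delta>0$, the function $\mathcal E+\delta\,d(\cdot,o)$ is bounded below.

This holds for energies that are bounded below. It also holds for the Boltzmann entropy on $\mathcal P_2(\mathbb R^d)$, whose negative part grows logarithmically. It is stronger than the quadratic lower bound in [CKT23].

**Definition 3.2 (cf. [MS20, Section 2]).** The energy is *approximately $\kappa$-convex* if for all $\rho,\gamma\in E$ and $\theta\in(0,1)$, with $L=d(\rho,\gamma)$, there are $\pi_n\in E$ such that $d(\rho,\pi_n)\to\theta L$, $d(\pi_n,\gamma)\to(1-\theta)L$ and

$$\limsup_n\mathcal E(\pi_n)\le(1-\theta)\mathcal E(\rho)+\theta\mathcal E(\gamma)-\tfrac\kappa2\theta(1-\theta)L^2. \tag{3.1}$$

It suffices that $\mathcal E$ be $\kappa$-convex along one geodesic between any two points.

Let $\mathcal E$ be lower semicontinuous. An *$EVI_\kappa$ flow* is a semigroup of continuous maps $S_t:E\to E$, with $S_0=\mathrm{id}$ and continuous trajectories, such that

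$$\tfrac12\tfrac{\mathrm d^+}{\mathrm dt}d^2(S_t\mu,\rho)\le\mathcal E(\rho)-\mathcal E(S_t\mu)-\tfrac\kappa2d^2(S_t\mu,\rho)\qquad\text{for all }\mu,\rho\in E,\ t\ge0.$$

For any energy, set

$$\lambda_t=\int_0^te^{\kappa s}\,\mathrm ds,\qquad e_t(\pi,\rho)=\frac{e^{\kappa t}}2d^2(\pi,\rho)+\lambda_t\big[\mathcal E(\pi)-\mathcal E(\rho)\big].$$

Note that $1+\kappa\lambda_t=e^{\kappa t}$. By [MS20, Theorem 3.3], the differential inequality above is equivalent to

$$e_t(S_t\mu,\rho)\le\tfrac12d^2(\mu,\rho)\qquad\text{for all }\mu,\rho\in E,\ t>0. \tag{3.2}$$

### 3.2 Hamiltonians with one distance, and the dual EVI

We use a parameter $\sigma\in\{0,1\}$. The value $\sigma=1$ corresponds to (1.1), and $\sigma=0$ switches the control off.

**Definition 3.3.** The operator $Q^\sigma_\dagger$ consists of the pairs

$$f^\dagger=\frac a2d^2(\cdot,\rho),\qquad g^\dagger=a\Big[\mathcal E(\rho)-\mathcal E-\frac\kappa2d^2(\cdot,\rho)\Big]+\frac{\sigma a^2}2d^2(\cdot,\rho),$$

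with $a>0$ and $\rho\in E$. The operator $Q^\sigma_\ddagger$ consists of the pairs

$$f^\ddagger=-\frac b2d^2(\cdot,\gamma),\qquad g^\ddagger=b\Big[\mathcal E-\mathcal E(\gamma)+\frac\kappa2d^2(\cdot,\gamma)\Big]+\frac{\sigma b^2}2d^2(\cdot,\gamma),$$

with $b>0$ and $\gamma\in E$.

We use the sequential notion of solution of [FK06, CKT23], without its semicontinuity requirement.

**Definition 3.4.** Let $\lambda>0$ and let $h$ be bounded. Consider

$$f-\lambda Q^\sigma f=h. \tag{3.3}$$

A bounded function $u$ is a *subsolution* if, for each $(f^\dagger,g^\dagger)\in Q^\sigma_\dagger$, there is a maximizing sequence for $u-f^\dagger$ along which $\limsup\,(u-\lambda g^\dagger-h)\le0$.

A bounded function $v$ is a *supersolution* if, for each $(f^\ddagger,g^\ddagger)\in Q^\sigma_\ddagger$, there is a minimizing sequence for $v-f^\ddagger$ along which $\liminf\,(v-\lambda g^\ddagger-h)\ge0$.

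A *solution* is both.

**Remark 3.5.** Under the hypotheses of [CKT23], a solution for the cylindrical Hamiltonians restricts on the domain of $\mathcal E$ to a solution of (3.3) with $\sigma=1$. In [CKT23, Definition 3.10], take $k=1$, both centres equal to $S_t\rho$, leading coefficient $a-\varepsilon$, and $\varphi(r)=\varepsilon r$. As $t,\varepsilon\downarrow0$, these pairs differ from ours by terms that vanish uniformly on bounded sets, and a diagonal argument applies.

If a flow exists, (3.2) shows that $h\le c+a\,e_t(\cdot,\rho)$ implies $h\circ S_t\le c+\frac a2d^2(\cdot,\rho)$. This implication makes sense without points.

**Definition 3.6.** For bounded functions $h,u$ and $t>0$, write $h\xrightarrow{t}u$ if, for all $a>0$, $c\in\mathbb R$ and $\rho\in E$,

$$h\le c+a\,e_t(\cdot,\rho)\ \Longrightarrow\ u\le c+\tfrac a2d^2(\cdot,\rho),$$

$$h\ge c-a\,e_t(\cdot,\rho)\ \Longrightarrow\ u\ge c-\tfrac a2d^2(\cdot,\rho).$$

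A family $(u_t)_{t\ge0}$ of bounded functions *solves the dual EVI* if $u_s\xrightarrow{t}u_{s+t}$ for all $s\ge0$ and $t>0$.

Finally, we define the game. For $\tau,\eta>0$ and bounded $h$, let

$$C^\eta_\tau(\mu,\rho)=\big\{\pi:\ e_\tau(\pi,\rho)<\tfrac12d^2(\mu,\rho)+\eta\big\},\qquad G_\tau h(\mu)=\inf_{\rho\in E,\ \eta>0}\ \sup_{\pi\in C^\eta_\tau(\mu,\rho)}h(\pi).$$

At position $\mu$, the first player names $\rho$ and $\eta$. The second moves to any point of $C^\eta_\tau(\mu,\rho)$, a set which contains $\rho$. If after $n$ rounds the first player pays $h$ of the final position, the value of the game is $G^n_\tau h$.

### 3.3 Main results

**Theorem 3.7.** *Let Assumption 3.1 hold. The following are equivalent.*

*(i) $\mathcal E$ is approximately $\kappa$-convex.*

*(ii) For all $\lambda>0$ and $h\in BUC(E)$, equation (3.3) with $\sigma=1$ has a solution.*

*If they hold, then for all $\sigma\in\{0,1\}$, $\lambda>0$ and $h\in BUC(E)$ there is exactly one solution $R^\sigma_\lambda h$. It belongs to $BUC(E)$. If $1+2\kappa\lambda>0$, then $\mathrm{Lip}(R^\sigma_\lambda h)\le(1+2\kappa\lambda)^{-1/2}\mathrm{Lip}(h)$.*

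**Theorem 3.8.** *Let $\mathcal E$ be bounded below and approximately $\kappa$-convex. Every $h\in BUC(E)$ is the initial datum of exactly one solution $(T_th)_{t\ge0}$ of the dual EVI. Moreover:*

*(a) $(T_t)$ is a semigroup on $BUC(E)$, and $\mathrm{Lip}(T_th)\le e^{-\kappa t}\mathrm{Lip}(h)$.*

*(b) $T_t$ preserves order, and $T_t(\phi\circ h)=\phi\circ T_th$ for every continuous monotone $\phi:\mathbb R\to\mathbb R$.*

*(c) Both $G^n_{t/n}h$ and $(R^0_{\lambda_{t/n}})^nh$ converge to $T_th$, uniformly on the sublevel sets of $\mathcal E$. For Lipschitz $h$, both errors at $\mu$ are at most*

$$e^{-\hat\kappa t}\,\mathrm{Lip}(h)\sqrt{2\lambda_{t/n}\big(\mathcal E(\mu)-\inf\mathcal E\big)}.$$

*Conversely, let $E$ be a length space and $\mathcal E$ any energy bounded below. If the dual EVI has a solution from every bounded Lipschitz datum, then $\mathcal E$ is approximately $\kappa$-convex.*

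**Theorem 3.9.** *Let $\mathcal E$ be bounded below and approximately $\kappa$-convex, with complete sublevel sets. The following are equivalent.*

*(i) $\mathcal E$ has an $EVI_\kappa$ flow $(S_t)$.*

*(ii) Every $T_t$ is linear.*

*(iii) $T_t(h\vee h')=T_th\vee T_th'$ for all $t$ and all $h,h'\in BUC(E)$.*

*In this case $T_th=h\circ S_t$.*

The value of a deterministic control problem with one player preserves maxima of terminal rewards. So (iii) shows that the game cannot be reduced to one player unless the flow exists.

As an illustration, let $(X,\mathsf d,\mathfrak m)$ be a complete separable $CD(K,\infty)$ space, where $\mathfrak m\in\mathcal P_2(X)$ has full support. Theorems 3.8 and 3.9 apply to the relative entropy on its domain in $(\mathcal P_2(X),W_2)$. The entropy therefore always generates a semigroup with $\mathrm{Lip}(T_th)\le e^{-Kt}\mathrm{Lip}(h)$. By the EVI characterization in [AGS14], this semigroup is linear exactly when the space is $RCD(K,\infty)$.

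## 4 Preparations for the proofs

### 4.1 Comparison by alternating the centres

For bounded $u,v$ and $a>0$, define

$$\omega_{u,v}(a)=\sup_{\pi,\mu}\Big\{u(\pi)-v(\mu)-\frac a2d^2(\pi,\mu)\Big\},\qquad\omega_u=\omega_{u,u}.$$

This function is convex and nonincreasing, and its limit $\omega_{u,v}(\infty)$ is at least $\sup(u-v)$. Equality holds if $u$ or $v$ is uniformly continuous. The function $u$ is uniformly continuous if and only if $\omega_u(\infty)=0$. It is $L$-Lipschitz if and only if $\omega_u(a)\le L^2/(2a)$ for all $a$.

In this subsection Assumption 3.1 holds, $u$ is a subsolution of (3.3) with datum $h^\dagger$, and $v$ is a supersolution with datum $h^\ddagger$.

**Lemma 4.1.** *Fix $a>0$ and set*

$$\Phi(\pi,\mu)=u(\pi)-v(\mu)-\tfrac a2d^2(\pi,\mu),$$

$$\Theta(\pi,\mu)=u(\pi)-v(\mu)-h^\dagger(\pi)+h^\ddagger(\mu)+\lambda\kappa a\,d^2(\pi,\mu).$$

*There is a maximizing sequence for $\Phi$ along which $\limsup\Theta\le0$.*

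*Proof.* Let $M=\sup\Phi$ and $\eta>0$. Choose $(\pi_0,\mu_0)$ with $\Phi(\pi_0,\mu_0)\ge M-\eta$. We construct $(\pi_n,\mu_n)$ recursively, writing

$$p_n=\tfrac a2d^2(\pi_n,\mu_{n-1}),\qquad q_n=\tfrac a2d^2(\pi_n,\mu_n).$$

Testing $u$ with centre $\mu_{n-1}$ gives $\pi_n$ such that $\Phi(\pi_n,\mu_{n-1})\ge\Phi(\pi_{n-1},\mu_{n-1})-2^{-n-1}\eta$ and

$$u(\pi_n)-h^\dagger(\pi_n)\le\lambda a\big[\mathcal E(\mu_{n-1})-\mathcal E(\pi_n)\big]+\lambda(\sigma a-\kappa)p_n+\eta.$$

Testing $v$ with centre $\pi_n$ gives $\mu_n$ such that $\Phi(\pi_n,\mu_n)\ge\Phi(\pi_n,\mu_{n-1})-2^{-n-1}\eta$ and

$$v(\mu_n)-h^\ddagger(\mu_n)\ge\lambda a\big[\mathcal E(\mu_n)-\mathcal E(\pi_n)\big]+\lambda(\sigma a+\kappa)q_n-\eta.$$

Subtracting, we obtain

$$\Theta(\pi_n,\mu_n)\le\lambda a\big[\mathcal E(\mu_{n-1})-\mathcal E(\mu_n)\big]+\lambda(\sigma a-\kappa)(p_n-q_n)+2\eta. \tag{4.1}$$

All the values $\Phi(\pi_n,\mu_{n-1})$ and $\Phi(\pi_n,\mu_n)$ lie in $[M-2\eta,M]$. This has two consequences. First,

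$$\big|p_n-q_n-\big(v(\mu_n)-v(\mu_{n-1})\big)\big|=\big|\Phi(\pi_n,\mu_n)-\Phi(\pi_n,\mu_{n-1})\big|\le2\eta.$$

Second, $p_n$ and $q_n$ are bounded. Hence $d(\mu_N,o)=O(N)$, and Assumption 3.1 gives $\liminf_N\mathcal E(\mu_N)/N\ge0$.

Averaging (4.1), we find

$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\Theta(\pi_n,\mu_n)\le2\eta\big(1+\lambda|\sigma a-\kappa|\big).$$

So some pair satisfies $\Phi\ge M-2\eta$ and $\Theta\le3\eta(1+\lambda|\sigma a-\kappa|)$. Let $\eta\downarrow0$. ∎

**Proposition 4.2.**

*(a) If $1+2\kappa\lambda>0$, then $\omega_{u,v}(a)\le\omega_{h^\dagger,h^\ddagger}\big((1+2\kappa\lambda)a\big)$ for all $a>0$.*

*(b) For every $\lambda>0$, $\omega_{u,v}(\infty)\le\omega_{h^\dagger,h^\ddagger}(\infty)$. In particular, $\sup(u-v)\le\sup(h^\dagger-h^\ddagger)$ if one of the data is uniformly continuous.*

*Proof.* We have the identity

$$\Phi=\Theta+h^\dagger(\pi)-h^\ddagger(\mu)-(1+2\kappa\lambda)\tfrac a2d^2(\pi,\mu).$$

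Evaluating it along the sequence of Lemma 4.1 proves (a).

For (b), let $\Delta(a)=\omega_{u,v}(a/2)-\omega_{u,v}(a)$, which tends to $0$ as $a\to\infty$. Since $\Phi+\frac a4d^2\le\omega_{u,v}(a/2)$, the same sequence satisfies $\limsup a\,d^2\le4\Delta(a)$. The identity then gives

$$\omega_{u,v}(a)\le\omega_{h^\dagger,h^\ddagger}(a)+4\lambda|\kappa|\Delta(a).$$

Let $a\to\infty$. ∎

### 4.2 Compatibility of the upper and lower bounds

**Lemma 4.3.** *Let $\mathcal E$ be approximately $\kappa$-convex, $(f^\dagger,g^\dagger)\in Q^\sigma_\dagger$ and $(f^\ddagger,g^\ddagger)\in Q^\sigma_\ddagger$. There is a minimizing sequence for $f^\dagger-f^\ddagger$ along which $\limsup\,(g^\ddagger-g^\dagger)\le0$.*

*Proof.* In the notation of Definition 3.3,

$$g^\ddagger-g^\dagger=(a+b)\mathcal E-a\mathcal E(\rho)-b\mathcal E(\gamma)+\kappa(f^\dagger-f^\ddagger)+\frac\sigma2\big[b^2d^2(\cdot,\gamma)-a^2d^2(\cdot,\rho)\big]. \tag{4.2}$$

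Take the sequence of Definition 3.2 with $\theta=b/(a+b)$. Along it, $f^\dagger-f^\ddagger$ tends to $\frac{a+b}2\theta(1-\theta)L^2$. By the triangle inequality, this value is a lower bound for $f^\dagger-f^\ddagger$ on $E$. The last bracket in (4.2) tends to zero, and (3.1) controls the other terms. ∎

The next lemma shows that such compatibility is necessary. Directly from Definition 3.4, a solution $u$ satisfies, for all test pairs,

$$\sup(u-f^\dagger)\le\sup(h-f^\dagger+\lambda g^\dagger),\qquad\inf(u-f^\ddagger)\ge\inf(h-f^\ddagger+\lambda g^\ddagger). \tag{4.3}$$

**Lemma 4.4.** *Let $f^\dagger,f^\ddagger,g^\dagger,g^\ddagger$ be real functions, the first two Lipschitz on bounded sets. Assume that, for some $c,C>0$,*

$$f^\dagger,\ -f^\ddagger\ \ge\ c\,d^2(\cdot,o)-C,\qquad g^\dagger,\ -g^\ddagger\ \le\ C\big(1+d^2(\cdot,o)\big).$$

*Put $m=\inf(f^\dagger-f^\ddagger)$ and $w=f^\dagger-f^\ddagger-m$. Suppose there are $\delta>0$ and constants $c^\dagger<c^\ddagger$ such that $g^\dagger\le c^\dagger$ and $g^\ddagger\ge c^\ddagger$ on $\{w\le\delta\}$. Then for every small $\lambda>0$ there is a bounded Lipschitz $h$ for which no function $u$ satisfies (4.3).*

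*Proof.* The growth bounds give $C'$ such that $g^\dagger\le c^\dagger+C'w$ and $g^\ddagger\ge c^\ddagger-C'w$ on all of $E$. Define

$$\overline h=f^\dagger-\lambda(g^\dagger-c^\dagger),\qquad\underline h=f^\ddagger+m-\lambda(g^\ddagger-c^\ddagger).$$

For small $\lambda$ we have $\underline h\le f^\dagger-w/2\le\overline h$ everywhere, and $\underline h\le0\le\overline h$ outside a ball.

Let $\chi:E\to[0,1]$ be Lipschitz, with bounded support, and equal to one on that ball. Then $h=\chi\,(f^\dagger-w/2)$ is bounded and Lipschitz, and lies between $\underline h$ and $\overline h$. For this $h$, (4.3) would give

$$f^\ddagger+m+\lambda c^\ddagger\le u\le f^\dagger+\lambda c^\dagger.$$

This contradicts the definition of $m$. ∎

## 5 Proofs of the main results

### 5.1 Proof of Theorem 3.7

**Convexity implies well-posedness.** Fix $\sigma$, $\lambda$ and $h\in BUC(E)$. Since $g^\dagger(\rho)=g^\ddagger(\gamma)=0$, the constant $\inf h$ is a subsolution and the constant $\sup h$ is a supersolution. Let $u$ be the pointwise supremum of all subsolutions. Proposition 4.2 gives $\inf h\le u\le\sup h$.

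*Step 1: $u$ is a subsolution.* Given $(f^\dagger,g^\dagger)$, choose subsolutions $u_n$ and points $\pi_n$ with

$$(u_n-f^\dagger)(\pi_n)\ge\sup(u-f^\dagger)-\tfrac1n,\qquad(u_n-\lambda g^\dagger-h)(\pi_n)\le\tfrac1n.$$

Then $0\le(u-u_n)(\pi_n)\le1/n$, so $(\pi_n)$ has the required properties for $u$.

*Step 2: $u$ is a supersolution.* Suppose this fails for a pair $(f^\ddagger,g^\ddagger)$, and let $m=\inf(u-f^\ddagger)$. Then there is $\delta>0$ such that

$$u-\lambda g^\ddagger-h\le-2\delta\quad\text{on }\{u-f^\ddagger\le m+2\delta\}. \tag{5.1}$$

Put $w=u\vee(f^\ddagger+m+\delta)$. Then $u\le w\le u+\delta$ and $w\ne u$. We show that $w$ is a subsolution, which contradicts the definition of $u$.

Fix $(f^\dagger,g^\dagger)$. If $\sup(w-f^\dagger)=\sup(u-f^\dagger)$, then $w-u\to0$ along the sequence given by Step 1, and that sequence works for $w$.

Otherwise, $\sup(w-f^\dagger)=\sup(f^\ddagger+m+\delta-f^\dagger)>\sup(u-f^\dagger)$. The sequence of Lemma 4.3 is then maximizing for $w-f^\dagger$. Along it, eventually $f^\ddagger+m+\delta>u$, so (5.1) applies and

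$$w-\lambda g^\dagger-h\le\delta+(u-\lambda g^\ddagger-h)+\lambda(g^\ddagger-g^\dagger)\le-\delta+o(1).$$

Thus $u$ is a solution. Uniqueness follows from Proposition 4.2(b). Taking $v=u$ in that proposition gives uniform continuity and the Lipschitz estimate.

**Solvability implies convexity.** Fix $\rho\ne\gamma$, let $L=d(\rho,\gamma)$, and set

$$q_\theta=(1-\theta)d^2(\cdot,\rho)+\theta d^2(\cdot,\gamma),\qquad m(\theta)=\inf q_\theta.$$

The function $m$ is concave. Let $\theta\in(0,1)$ be a point at which it is differentiable.

Along a minimizing sequence for $q_\theta$, any limit point $(r_0,r_1)$ of $(d(\cdot,\rho),d(\cdot,\gamma))$ defines an affine function that touches $m$ from above at $\theta$. Hence

$$m(\theta)=(1-\theta)r_0^2+\theta r_1^2,\qquad m'(\theta)=r_1^2-r_0^2. \tag{5.2}$$

These equations determine $(r_0,r_1)$, so the two distances converge to $r_0$ and $r_1$ along every minimizing sequence. Define

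$$\mathcal E_\theta=\lim_{\delta\downarrow0}\ \inf\{\mathcal E(\pi):q_\theta(\pi)\le m(\theta)+\delta\}\in(-\infty,+\infty].$$

For $s>0$, take the test pairs with $a=s(1-\theta)$ and $b=s\theta$, so that $f^\dagger-f^\ddagger=\frac s2q_\theta$. For every real $z<\mathcal E_\theta$ we claim that

$$s\Big[z-(1-\theta)\mathcal E(\rho)-\theta\mathcal E(\gamma)+\frac\kappa2m(\theta)\Big]+\frac{\sigma s^2}2\big[\theta^2r_1^2-(1-\theta)^2r_0^2\big]\le0. \tag{5.3}$$

Indeed, near the infimum of $q_\theta$ we have $\mathcal E\ge z$, and the two distances are close to $r_0$ and $r_1$. If (5.3) failed, then by (4.2) the hypotheses of Lemma 4.4 would hold, contradicting solvability.

Now let $\sigma=1$. Exchanging $(\rho,1-\theta)$ with $(\gamma,\theta)$ preserves the first bracket in (5.3) and changes the sign of the second. Letting $s\to\infty$ in both inequalities shows that the second bracket vanishes. Thus $r_0=\theta\ell$ and $r_1=(1-\theta)\ell$, where $\ell=r_0+r_1\ge L$.

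By (5.2), $m=\theta(1-\theta)\ell^2$ and $m'=(1-2\theta)\ell^2$. So the locally Lipschitz function $m(\theta)/(\theta(1-\theta))$ has derivative zero almost everywhere, and $\ell$ does not depend on $\theta$. Since $m(\theta)\le q_\theta(\rho)=\theta L^2$, letting $\theta\downarrow0$ gives $\ell=L$.

Letting $z\uparrow\mathcal E_\theta$ in (5.3) now yields Definition 3.2 for a dense set of $\theta$. A diagonal argument gives it for all $\theta$. ∎

**Remark 5.1.** The last argument used only (4.3), for arbitrarily small $\lambda$ and bounded Lipschitz $h$. It also works for $\sigma=0$ if $E$ is a length space, because then $r_0=\theta L$ and $r_1=(1-\theta)L$ from the start.

### 5.2 Proof of Theorem 3.8

We normalize $\inf\mathcal E=0$ and take $\sigma=0$. For $(f^\dagger,g^\dagger)\in Q^0_\dagger$ we have $f^\dagger-\lambda_tg^\dagger=a\,e_t(\cdot,\rho)$, and $Q^0_\ddagger=-Q^0_\dagger$. Hence $h\xrightarrow{t}u$ is equivalent to (4.3) for all test pairs, with $\lambda=\lambda_t$. The converse statement of the theorem therefore follows from Remark 5.1.

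From now on $\mathcal E$ is approximately $\kappa$-convex. We first prove three lemmas.

**Lemma 5.2.** *Let $u_0=v_0=h\in BUC(E)$, and suppose $u_{k-1}\xrightarrow{\tau}u_k$ and $v_{k-1}\xrightarrow{\tau}v_k$ for $k=1,\dots,n$. With $t=n\tau$,*

$$|u_n(\mu)-v_n(\mu)|\le\inf_{a>0}\big\{a\lambda_\tau\mathcal E(\mu)+\omega_h(ae^{2\hat\kappa t})\big\}. \tag{5.4}$$

*Proof.* Define

$$M_k(a)=\sup_{\pi,\mu}\Big\{u_k(\pi)-v_k(\mu)-a\big[\tfrac12d^2(\pi,\mu)+\lambda_\tau\mathcal E(\mu)\big]\Big\}.$$

For fixed $\mu$, the relation $u_{k-1}\xrightarrow{\tau}u_k$ gives

$$\sup\big(u_k-\tfrac a2d^2(\cdot,\mu)\big)\le\sup\big(u_{k-1}-a\,e_\tau(\cdot,\mu)\big).$$

When we insert this, the terms in $\mathcal E(\mu)$ cancel. Since $\mathcal E\ge0$ and $e^{\hat\kappa\tau}\le1\wedge e^{\kappa\tau}$,

$$M_k(a)\le\sup_{\pi,\mu}\Big\{u_{k-1}(\pi)-v_k(\mu)-ae^{\hat\kappa\tau}\big[\tfrac12d^2(\pi,\mu)+\lambda_\tau\mathcal E(\pi)\big]\Big\}.$$

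Now fix $\pi$ and use the lower implication in $v_{k-1}\xrightarrow{\tau}v_k$, with centre $\pi$. The same cancellation gives $M_k(a)\le M_{k-1}(ae^{2\hat\kappa\tau})$.

By iteration, $M_n(a)\le M_0(ae^{2\hat\kappa t})\le\omega_h(ae^{2\hat\kappa t})$. Take $\pi=\mu$, and then exchange $u$ and $v$. ∎

For fixed $t$, the right side of (5.4) tends to zero as $n\to\infty$, uniformly on sublevel sets. To see this, take $a=\tau^{-1/2}$. For Lipschitz $h$, optimizing in $a$ gives the bound in Theorem 3.8(c).

Write $A_t=R^0_{\lambda_t}$. By uniqueness, $A_t(-h)=-A_th$.

**Lemma 5.3.** *Let $s\ge0$, $t>0$, $a>0$ and $h\in BUC(E)$. If $h\le c+a\,e_{s+t}(\cdot,\rho)$, then $A_th\le c+a\,e_s(\cdot,\rho)$. Consequently,*

$$h\xrightarrow{t_1+\dots+t_k}A_{t_k}\cdots A_{t_1}h. \tag{5.5}$$

*Proof.* Set $V=c+a\,e_s(\cdot,\rho)$ and $v=V\wedge\sup h$. By Proposition 4.2, it suffices to show that the bounded function $v$ is a supersolution of (3.3) with $\lambda=\lambda_t$.

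Let $(f^\dagger,g^\dagger)\in Q^0_\dagger$ have centre $\rho$ and coefficient $\alpha=ae^{\kappa s}$. Since $\lambda_{s+t}-\lambda_s=e^{\kappa s}\lambda_t$, the hypothesis reads

$$h\le V-\lambda_tg^\dagger. \tag{5.6}$$

Fix $(f^\ddagger,g^\ddagger)\in Q^0_\ddagger$, with centre $\gamma$ and coefficient $b$. If $\inf(V-f^\ddagger)\ge\sup h$, then $\gamma$ minimizes $v-f^\ddagger$ and $v(\gamma)=\sup h$. The constant sequence $\gamma$ then works.

Otherwise, every minimizing sequence for $V-f^\ddagger$ is minimizing for $v-f^\ddagger$, and eventually $v=V$ along it. By (4.2) and the identity $\kappa a\lambda_s=\alpha-a$,

$$V-f^\ddagger=\frac{a+b}{\alpha+b}\,(f^\dagger-f^\ddagger)+\frac{a\lambda_s}{\alpha+b}\,(g^\ddagger-g^\dagger)+\text{constant}.$$

If $s>0$, comparison with the sequence of Lemma 4.3 shows that every minimizing sequence for $V-f^\ddagger$ satisfies $\limsup\,(g^\ddagger-g^\dagger)\le0$. If $s=0$, we use the sequence of Lemma 4.3 itself. In both cases, (5.6) gives

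$$V-\lambda_tg^\ddagger-h\ge\lambda_t(g^\dagger-g^\ddagger)\ge-o(1).$$

So $v$ is a supersolution. Iterating the first assertion, and applying it also to $-h$, gives (5.5). ∎

**Lemma 5.4.** *For every bounded $h$ we have $h\xrightarrow{\tau}G_\tau h$.*

*Proof.* We first show that any two sets $C^\eta_\tau(\mu,\rho)$ and $C^\eta_\tau(\mu,\gamma)$ meet. Let $L=d(\rho,\gamma)$, and let $\bar{\mathcal E}(\theta)$ denote the right side of (3.1). For $\theta\in[0,1]$, put

$$X(\theta)=\tfrac12e^{\kappa\tau}\theta^2L^2+\lambda_\tau\big[\bar{\mathcal E}(\theta)-\mathcal E(\rho)\big]-\tfrac12d^2(\mu,\rho),$$

$$Y(\theta)=\tfrac12e^{\kappa\tau}(1-\theta)^2L^2+\lambda_\tau\big[\bar{\mathcal E}(\theta)-\mathcal E(\gamma)\big]-\tfrac12d^2(\mu,\gamma).$$

Then $X(0)\le0$ and $Y(1)\le0$. By the triangle inequality,

$$2\big[(1-\theta)X+\theta Y\big]=\theta(1-\theta)L^2-(1-\theta)d^2(\mu,\rho)-\theta d^2(\mu,\gamma)\le0.$$

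The nonempty closed sets $\{X\le0\}$ and $\{Y\le0\}$ thus cover $[0,1]$, so they share a point $\theta$. For this $\theta$, the sequence of Definition 3.2 eventually lies in both sets. If $\theta$ is $0$ or $1$, use the corresponding endpoint.

Suppose now that $h\le c+a\,e_\tau(\cdot,\rho)$. Choosing this $\rho$ in the definition of $G_\tau h$ and letting $\eta\downarrow0$ gives the upper implication.

Suppose instead that $h\ge c-a\,e_\tau(\cdot,\gamma)$. Every $C^\eta_\tau(\mu,\rho)$ meets $C^{\eta'}_\tau(\mu,\gamma)$ for all $\eta'\le\eta$. So the supremum of $h$ over it is at least $c-\frac a2d^2(\mu,\gamma)$. This is the lower implication. ∎

We can now prove the theorem.

*Uniqueness.* Apply Lemma 5.2 to two solutions at the times $kt/n$, and let $n\to\infty$.

*Existence.* For a partition $P$ of $[0,t]$ with successive steps $t_1,\dots,t_k$, put $A_Ph=A_{t_k}\cdots A_{t_1}h$. These functions are bounded by $\|h\|_\infty$.

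If $P$ refines the uniform partition with $n$ steps, (5.5) shows that $A_Ph$ is the end of a chain of $n$ relations $\xrightarrow{t/n}$ starting from $h$. By Lemma 5.2, the net $(A_Ph)_P$, ordered by refinement, converges uniformly on sublevel sets. Call its limit $T_th$.

The relation $\xrightarrow{t}$ is preserved when both sides are uniformly bounded and converge uniformly on sublevel sets. This follows from (4.3), because $e_t(\pi,\rho)\to\infty$ as $\mathcal E(\pi)\to\infty$. We may therefore pass to the limit in (5.5) along the partitions of $[0,s+t]$ that contain $s$. This gives $T_sh\xrightarrow{t}T_{s+t}h$, so $(T_th)$ solves the dual EVI.

*Proof of (c).* Apply Lemma 5.2 to the chain $(T_{kt/n}h)_k$ and to the chains given by Lemmas 5.3 and 5.4.

*Proof of (a).* For large $n$, iterating Proposition 4.2(a) gives

$$\omega_{A^n_{t/n}h}(a)\le\omega_h\big((2e^{\kappa t/n}-1)^na\big).$$

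In the limit, $\omega_{T_th}(a)\le\omega_h(e^{2\kappa t}a)$. This proves that $T_th\in BUC(E)$, together with the Lipschitz estimate. The families $(T_{s+t}h)_t$ and $(T_tT_sh)_t$ solve the dual EVI with the same datum, so they coincide.

*Proof of (b).* The operator $G_\tau$ preserves order and commutes with continuous nondecreasing $\phi$. By (c), so does $T_t$. Uniqueness gives $T_t(-h)=-T_th$, which covers nonincreasing $\phi$. ∎

### 5.3 Proof of Theorem 3.9

Keep $\inf\mathcal E=0$, and note that $\mathcal E$ is lower semicontinuous.

If (i) holds, then (3.2) shows that $(h\circ S_t)_t$ solves the dual EVI. Hence $T_th=h\circ S_t$, and (iii) follows.

Assume (iii). Fix $\mu$, and let $\alpha=T_th(\mu)$ and $\alpha'=T_th'(\mu)$. We have

$$h+h'-\alpha-\alpha'\le2\big[(h-\alpha)\vee(h'-\alpha')\big].$$

Applying $T_t$ and Theorem 3.8(b) gives $T_t(h+h')(\mu)\le\alpha+\alpha'$. Replacing $h,h'$ by their negatives gives equality. Homogeneity is part of Theorem 3.8(b), so (ii) holds.

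It remains to prove that (ii) implies (i). Put

$$\delta_\rho=d(\cdot,\rho)\wedge1,\qquad\Psi_r(\mu,\rho)=T_r\delta_\rho(\mu).$$

Our aim is to find a zero of $\Psi_t(\mu,\cdot)$. Step 2 below is modelled on the short-time expansion in [MS20, Theorem 3.5], and Step 3 on flow-invariance arguments such as those of [BB76].

*Step 1: properties of $\Psi$.* The function $\Psi_r(\mu,\cdot)$ is $1$-Lipschitz. If $h$ is bounded and $L$-Lipschitz, then for all $a>0$,

$$|h-h(\mu)|\le\frac{L^2e^{-\kappa t}}{2a}+a\lambda_t\mathcal E(\mu)+a\,e_t(\cdot,\mu).$$

The dual EVI therefore gives

$$|T_th(\mu)-h(\mu)|\le L\sqrt{2e^{-\kappa t}\lambda_t\mathcal E(\mu)}.$$

Taking $h=T_r\delta_\rho$ shows that $\Psi_r(\mu,\rho)$ is continuous in $r$.

Next, $T_s\delta_\rho$ takes values in $[0,1]$ and is $e^{-\hat\kappa s}$-Lipschitz. So $T_s\delta_\rho\le\Psi_s(\pi,\rho)+e^{-\hat\kappa s}\delta_\pi$ for every $\pi$. Applying $T_r$ yields

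$$\Psi_{r+s}(\mu,\rho)\le\Psi_s(\pi,\rho)+e^{-\hat\kappa s}\Psi_r(\mu,\pi). \tag{5.7}$$

*Step 2: short times.* Suppose that $\pi$ has finite slope

$$\ell=\limsup_{\rho\to\pi}\frac{(\mathcal E(\pi)-\mathcal E(\rho))^+}{d(\pi,\rho)}.$$

We claim that there are $s_j\to0^+$ and $\rho_j\in E$ such that

$$\mathcal E(\rho_j)\le\mathcal E(\pi),\qquad d(\pi,\rho_j)=\ell s_j,\qquad\Psi_{s_j}(\pi,\rho_j)=o(s_j). \tag{5.8}$$

If $\ell=0$, take $\rho_j=\pi$ and any $s_j\to0^+$. Otherwise, let $\rho_j\to\pi$ realize the slope and set $s_j=d(\pi,\rho_j)/\ell$. In both cases the first two properties hold, and $\mathcal E(\rho_j)-\mathcal E(\pi)=-\ell^2s_j+o(s_j)$.

Fix $\ell'>\ell$. Since $\mathcal E\ge0$, there is $C$ such that $\mathcal E\ge\mathcal E(\pi)-\ell'\delta_\pi-C\delta_\pi^2$ on $E$. Thus

$$h:=\tfrac12e^{\kappa\tau}\delta_\rho^2+\lambda_\tau\big[\mathcal E(\pi)-\mathcal E(\rho)-\ell'\delta_\pi-C\delta_\pi^2\big]\le e_\tau(\cdot,\rho).$$

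The dual EVI gives $(T_\tau h)\wedge\frac12\le\frac12\delta_\rho^2$.

Write $p_\rho(r)=\Psi_r(\pi,\rho)$. We have $p_\rho\le p_\pi+d(\pi,\rho)$ and $p_\pi(0)=0$, so $p_\rho(r)<1$ when $r$ and $d(\pi,\rho)$ are small. For such $r$ and $\rho$, apply $T_r$ to the last inequality and evaluate at $\pi$. Linearity and Theorem 3.8(b) give

$$\tfrac12e^{\kappa\tau}p_\rho^2(r+\tau)-\tfrac12p_\rho^2(r)\le\lambda_\tau\big[\mathcal E(\rho)-\mathcal E(\pi)+\ell'p_\pi(r+\tau)+Cp_\pi^2(r+\tau)\big].$$

Letting $\tau\downarrow0$ bounds the upper right derivative of the continuous function $\frac12p_\rho^2$. Integrating, for small $s$,

$$\tfrac12p_\rho^2(s)\le\tfrac12d^2(\pi,\rho)+s\big[\mathcal E(\rho)-\mathcal E(\pi)\big]+\int_0^s\Big(\ell'p_\pi+Cp_\pi^2-\frac\kappa2p_\rho^2\Big)\mathrm dr. \tag{5.9}$$

Take first $\rho=\pi$. For any $\ell''>\ell'$ and small $s$, we get $p_\pi^2(s)\le2\ell''\int_0^sp_\pi$. Differentiating $(\varepsilon+2\ell''\int_0^sp_\pi)^{1/2}$ and letting $\varepsilon\downarrow0$ shows that $p_\pi(s)\le\ell''s$. As $\ell'$ and $\ell''$ are arbitrary, $p_\pi(s)\le\ell s+o(s)$.

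Now take $\rho=\rho_j$ and $s=s_j$ in (5.9). Since $p_{\rho_j}=O(s_j)$ on $[0,s_j]$,

$$\tfrac12p_{\rho_j}^2(s_j)\le\big(\tfrac12\ell^2-\ell^2+\tfrac12\ell\ell'\big)s_j^2+o(s_j^2).$$

Letting $\ell'\downarrow\ell$ proves (5.8).

*Step 3: arbitrary times.* Fix $\mu\in E$ and $t,\varepsilon>0$. On $[0,t]\times E$, consider

$$W(r,\pi)=e^{\hat\kappa r}\Psi_r(\mu,\pi)+\varepsilon\big(\mathcal E(\pi)+t-r\big).$$

This function is nonnegative and has complete sublevel sets. Choose $\eta\in(0,1)$ with $\eta(1+2/\varepsilon)<\varepsilon$. Ekeland's principle, in the form [MS20, Theorem 2.8], gives $(r,\pi)$ such that

$$W(r,\pi)\le W(0,\mu)=\varepsilon(\mathcal E(\mu)+t)$$

and, for all $(r',\rho)$,

$$W(r',\rho)\ge W(r,\pi)-\eta\big(|r'-r|+d(\pi,\rho)\big). \tag{5.10}$$

Taking $r'=r$ shows that $\pi$ has slope $\ell\le2/\varepsilon$. If $r<t$, then (5.7) and (5.8) give

$$W(r+s_j,\rho_j)\le W(r,\pi)-\varepsilon s_j+o(s_j).$$

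This contradicts (5.10), because $\eta(1+\ell)<\varepsilon$. Hence $r=t$, and we have found a point $\pi_\varepsilon$ with

$$\Psi_t(\mu,\pi_\varepsilon)\le\varepsilon e^{-\hat\kappa t}(\mathcal E(\mu)+t),\qquad\mathcal E(\pi_\varepsilon)\le\mathcal E(\mu)+t.$$

*Step 4: the flow.* Applying $T_t$ to $d(\pi_\varepsilon,\pi_{\varepsilon'})\wedge1\le\delta_{\pi_\varepsilon}+\delta_{\pi_{\varepsilon'}}$ shows that $(\pi_\varepsilon)$ is Cauchy as $\varepsilon\downarrow0$. It lies in a complete sublevel set, so it has a limit $S_t\mu$, and $\Psi_t(\mu,S_t\mu)=0$.

For $h\in BUC(E)$ and $\varepsilon>0$ there is $C_\varepsilon$ with $|h-h(S_t\mu)|\le\varepsilon+C_\varepsilon\delta_{S_t\mu}$. Therefore $T_th(\mu)=h(S_t\mu)$. The semigroup property of $(S_t)$ and its continuity in $\mu$ and $t$ now follow from Theorem 3.8(a) and Step 1.

Finally, $e_t(\cdot,\rho)$ is lower semicontinuous and bounded below, so it is the supremum of its bounded Lipschitz minorants $h$. For each of these, the dual EVI gives $h(S_t\mu)\le\frac12d^2(\mu,\rho)$. This proves (3.2). ∎

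## A Examples on normed spaces

Throughout this appendix, $\kappa=0$.

### A.1 Identification of the Hamiltonian

Equip $\mathbb R^N$ with a strictly convex norm whose square is $C^1$. Then $J=D(\frac12\|\cdot\|^2)$ is a homeomorphism onto the dual space. Let $\mathcal E$ be convex, $C^1$ and bounded below, and let $h\in BUC(\mathbb R^N)$.

**Proposition A.1.** *The function $R^\sigma_\lambda h$ is the unique bounded continuous viscosity solution, in the classical sense, of*

$$u-\lambda\mathcal H(x,Du)=h,\qquad\mathcal H(x,p)=-D\mathcal E(x)\big[J^{-1}p\big]+\frac\sigma2\|p\|_*^2.$$

*Proof.* We have $J^{-1}Df^\dagger(x)=a(x-\rho)$ and $J^{-1}Df^\ddagger(x)=b(\gamma-x)$. Convexity gives $\mathcal H(\cdot,Df^\dagger)\le g^\dagger$ and $\mathcal H(\cdot,Df^\ddagger)\ge g^\ddagger$. For bounded semicontinuous functions, the extrema in Definition 3.4 are attained. So classical sub- and supersolutions are also sub- and supersolutions of (3.3).

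Perron's method [Is87], applied between the constants $\inf h$ and $\sup h$, gives a bounded $w$ whose envelopes $w^*$ and $w_*$ are classical sub- and supersolutions. Proposition 4.2 yields $w^*\le R^\sigma_\lambda h\le w_*$, and also uniqueness. ∎

This confirms the second reading of the drift in Section 2.1.

### A.2 Two distances can destroy existence

Let $E=(\mathbb R^2,\|\cdot\|_4)$ and $\mathcal E(x)=(x_1+x_2+7)^2$. Take

$$z_1=(1,0),\qquad z_2=(0,1),\qquad z_3=-\sqrt2\,(1,1).$$

Since $\sum_iJz_i=0$, the origin is the unique minimizer of $\sum_id^2(\cdot,z_i)$. However,

$$3\mathcal E(0)-\sum_i\mathcal E(z_i)=28\sqrt2-38>0. \tag{A.1}$$

This is a failure of Jensen's inequality at a barycenter, the obstruction studied in [HLZ24, HL26].

The cylindrical Hamiltonians of [CKT23, Definition 3.10] contain pairs with

$$f^\dagger=\tfrac a2\big[d^2(\cdot,z_1)+d^2(\cdot,z_2)\big],\qquad f^\ddagger=-\tfrac a2d^2(\cdot,z_3),$$

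for which $(g^\ddagger-g^\dagger)(0)=(28\sqrt2-38)a+O(a^2)$. For small $a$, Lemma 4.4 applies. So for every small $\lambda$ there is a bounded Lipschitz $h$ for which the cylindrical equation has no solution, whereas (3.3) is well posed.

There is no EVI flow here. Indeed, summing EVI at the origin over the three test points would contradict (A.1). By Theorem 3.9, the contraction semigroup $(T_t)$ is nonlinear.

### A.3 Linear growth can destroy uniqueness

Let $E=(\mathbb R^2,\|\cdot\|_\infty)$, $\mathcal E(x)=x_1$, $h(x)=\tanh x_2$ and $\sigma=1$. We claim that $u(x)=\phi(x_2)$, with $\phi=\tanh(\cdot+s)$, solves (3.3) whenever $|s|e^{2|s|}\le\lambda/2$.

For such $s$, the bound $|(\log\phi')'|\le2$ gives $|u-h|\le\frac\lambda2\phi'$. Note also that $0<\phi'\le1$.

The function $u-f^\dagger$ has a maximum point $x=(\rho_1-r,\rho_2+r)$ with $ar=\phi'(x_2)$. At this point, $g^\dagger=\phi'+\frac12(\phi')^2\ge\frac12\phi'$.

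The function $u-f^\ddagger$ has a minimum point $x=(\gamma_1-r,\gamma_2-r)$ with $br=\phi'(x_2)$. At this point, $g^\ddagger=-\phi'+\frac12(\phi')^2\le-\frac12\phi'$.

Both viscosity inequalities follow, so there are infinitely many solutions. Thus Assumption 3.1 cannot be replaced by a linear lower bound in Theorem 3.7.
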